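\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\hS}{\widehat{\Sigma}}

\title{A Short Proof of Consistency for Joint Estimation of Partial
Correlations in Matrix Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The matSPACE estimator of Kim and Park fits the partial correlations of a
matrix graphical model by one penalized least squares problem. Their main
theorem bounds its Euclidean error. The existing proof computes the Hessian
of the loss case by case, and then bounds its smallest eigenvalue through
spectral concentration of a sample covariance matrix with dependent rows.
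We give a proof that needs neither step. The basic inequality of the lasso
is used twice: it first bounds the $\ell_1$ error by three times the number
of edges, after which the penalty absorbs the sampling error in the
quadratic term. The only probabilistic input is a scalar Chernoff bound,
which we prove. The argument also removes the sample size condition and one
term of the failure probability, and it lowers the constant in the error
bound from $6$ to $2$.

\vskip0.5cm
\noindent {\bf Keywords:} Matrix-variate data; partial correlation; lasso;
basic inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record a matrix for each subject, with dependence along both of
its axes. For instance, \citet{YinLi} studied genes measured in several
tissues, \citet{Zhou} studied electroencephalography recordings, and
\citet{KimPark} studied plasma proteins followed over time. A matrix
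graphical model assigns one graph to the rows and another to the columns by
giving the vectorized $p\times q$ observation a covariance of the form
$V\otimes U$.

To estimate these graphs, \citet{KimPark} introduced matSPACE, a matrix
version of the SPACE method of \citet{Peng}. Their Theorem~1 bounds the
$\ell_2$ error of the estimated partial correlations. This paper gives a
short, self-contained proof of that bound.

\subsection{Related work}

Two lines of work are relevant: (1) error bounds for joint regression
estimators of partial correlations, and (2) general techniques for the
lasso.

In the first line, \citet{Peng} and \citet{Khare} gave asymptotic theory for
independent vector observations, and \citet{Erickson} gave finite-sample
rates for a variant with a semidefinite constraint. For matSPACE, the only
proof we know is that of \citet{KimPark}. It combines the basic inequality
with a bound on the gradient and a bound on the Hessian, and uses six lemmas
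in all. The gradient is bounded at the true diagonal precisions and then
compared with its value at the estimated ones, using the mean value theorem
and an entrywise inequality of \citet{Zhou}. The Hessian is computed in five
cases and reassembled as a sum over nodes. Its smallest eigenvalue is then
bounded through a spectral norm inequality of \citet{Sun}, which is where a
lower bound on the sample size enters.

The second line supplies our tools. The basic inequality, and the crude
$\ell_1$ bound obtained by dropping its quadratic term, are standard
\citep{BRT,BvdG}. \citet[Section~10]{vdGB} transferred restricted eigenvalue
bounds between matrices that are close entrywise, provided that the distance
times the sparsity is small. Closest to our argument, \citet{LW12,LW15}
allowed an error proportional to the squared $\ell_1$ norm in the curvature
of the loss, and absorbed it into the penalty by constraining the estimator
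to an $\ell_1$ ball. We borrow this idea of absorption.

\subsection{Contributions}

First, we show that the error bound requires no eigenvalue bound, restricted
or not, for any random matrix. The tuning parameter of \citet{KimPark}
already contains the number of edges as a factor, and partial correlations
lie in $[-1,1]$. These two facts make the absorption possible with no
constraint on the estimator and no condition on the sample size.

Second, we write the loss as a sum of quadratic forms in residual
coefficient vectors. Expanding a square then replaces all the derivative
calculations, and a single identity handles both the sampling error and the
error in the diagonal precisions. No result of the papers cited above is
used in the proof.

Third, the shorter argument gives a stronger statement, with explicit
constants and for every row covariance $U$. We also point out that the
closed-form covariance rate quoted by \citet{KimPark} needs a condition on
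$U$, and we supply a rate that needs none.

Section~\ref{sec:meth} recalls the model and the estimator.
Section~\ref{sec:theory} states the theorem and compares it with the
original, and Section~\ref{sec:discus} discusses its scope. The proofs are
in the Supplementary Materials.

\section{Methods}\label{sec:meth}

\subsection{Matrix graphical model and partial correlation}

Let $Y^{(1)},\ldots,Y^{(n)}\in\mathbb{R}^{p\times q}$, $q\ge2$, be
independent with
\begin{equation}\label{eq:model}
\operatorname{vec}(Y^{(h)})\sim N_{pq}(0,V\otimes U),
\end{equation}
where $U$ and $V$ are positive definite and the scale is fixed by
$\operatorname{tr}(U)=p$. We treat the column graph; the row graph is
handled by transposing the data. Write $V^{-1}=(\omega^*_{jk})$, and let
$\omega^*=(\omega^*_{jj})_{j\in[q]}$ be its diagonal. The target is the
vector $\theta^*=(\nu^*_{jk};j>k)$ of partial correlations
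\[
\nu^*_{jk}=-\omega^*_{jk}\big/\sqrt{\omega^*_{jj}\omega^*_{kk}},
\]
and $S$ denotes its support. Since $V^{-1}$ is positive definite,
$|\nu^*_{jk}|\le1$, and so $\|\theta^*\|_1\le|S|$. Vectors indexed by pairs
$j>k$ are extended symmetrically, as in $\nu_{kj}=\nu_{jk}$, but their norms
count each pair once.

\subsection{Estimation}

For $\theta=(\nu_{jk};j>k)$ and a positive vector $\omega=(\omega_{jj})_j$,
put $\gamma_{jk}(\omega)=\sqrt{\omega_{kk}/\omega_{jj}}$ and
\[
b_j(\theta,\omega)=e_j-\sum_{k\ne j}\gamma_{jk}(\omega)\,\nu_{jk}\,e_k,
\qquad j\in[q],
\]
where $e_1,\ldots,e_q$ is the standard basis of $\mathbb{R}^q$. Thus
$Y^{(h)}b_j(\theta,\omega)$ is the residual of the $j$-th node-wise
regression. With fixed weights $f_j>0$ and
$\hS=\sum_h(Y^{(h)})^\top Y^{(h)}/(np)$, the loss of \citet{KimPark} is
\begin{equation}\label{eq:loss}
L_n(\theta;\omega)
=\frac1{2np}\sum_{h=1}^n\sum_{j=1}^q f_j\|Y^{(h)}b_j(\theta,\omega)\|_2^2
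=\frac12\sum_{j=1}^q f_j\,b_j(\theta,\omega)^\top\hS\,b_j(\theta,\omega).
\end{equation}
Given a positive estimate $\hat\omega$ of $\omega^*$ and $\lambda>0$, their
estimator is
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min_\theta\;L_n(\theta;\hat\omega)+\lambda\|\theta\|_1 .
\end{equation}
A minimizer exists because the objective is continuous and coercive.

At the true parameters,
$-\gamma_{jk}(\omega^*)\nu^*_{jk}=\omega^*_{jk}/\omega^*_{jj}$. Hence
$b_j^*:=b_j(\theta^*,\omega^*)$ is the $j$-th column of $V^{-1}$ divided by
$\omega^*_{jj}$, which gives the normal equations
\begin{equation}\label{eq:normal}
Vb_j^*=e_j/\omega^*_{jj}.
\end{equation}

\section{Theoretical result}\label{sec:theory}

We use the first assumption of \citet{KimPark} and the lower half of their
second.

\begin{assumption}[Diagonal precisions]\label{as:w}
For some $B_\omega>1$, every $\omega^*_{jj}$ lies in
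$[1/B_\omega,B_\omega]$.
\end{assumption}

\begin{assumption}[Smallest eigenvalue]\label{as:eig}
For some $\eta>0$, $\lambda_{\min}(V)\ge\eta$.
\end{assumption}

Write $\|M\|_{\max}=\max_{j,k}|M_{jk}|$ and
$v=\max_jV_{jj}=\|V\|_{\max}$. Let $r_\omega,r_\Sigma>0$ be rates for
$\hat\omega$ and $\hS$, in the sense that the events
\begin{equation}\label{eq:events}
\|\hat\omega-\omega^*\|_\infty\le\min\{1/(2B_\omega),r_\omega\}
\qquad\text{and}\qquad
\|\hS-V\|_{\max}\le r_\Sigma
\end{equation}
fail with probabilities at most $\delta_\omega$ and $\delta_\Sigma$,
respectively. The estimate $\hat\omega$ may depend on the same data as
$\hS$. Under \eqref{eq:model}, Lemma~\ref{lem:max} in
Appendix~\ref{sec:pf_lemma} shows that one may always take
$\delta_\Sigma=2/(p\vee q)^2$ and
\begin{equation}\label{eq:rate}
r_\Sigma=v\rho,\qquad
\rho:=\max\left\{6\,\frac{\|U\|_F}{p}\sqrt{\frac{\log(p\vee q)}{n}},\;
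32\,\frac{\|U\|_2}{p}\cdot\frac{\log(p\vee q)}{n}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:w} and~\ref{as:eig}, let
\begin{equation}\label{eq:lambda}
\lambda\ge32\,(\max_jf_j)(1+|S|)
\left\{B_\omega^2\,r_\Sigma+B_\omega^3\,v\,r_\omega\right\}.
\end{equation}
Whenever both events in \eqref{eq:events} occur, and hence with probability
at least $1-\delta_\omega-\delta_\Sigma$, every solution of \eqref{eq:est}
satisfies
\[
\|\hat\theta-\theta^*\|_2\le\frac{2\lambda\sqrt{|S|}}{\eta\min_jf_j}.
\]
\end{theorem}

\noindent
Appendix~\ref{sec:pf_main} contains the proof. Two remarks relate this
statement to the original.

\begin{itemize}
\item Theorem~1 of \citet{KimPark} takes $\lambda$ to be at least a
sufficiently large multiple of
$(\max_jf_j)(1+|S|)\{B_\omega^2r_\Sigma+B_\omega^4vr_\omega\}$. In their
proof, $r_\Sigma$ bounds $\|\hS-V\|_{\max}$ outside an event of probability
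at most $3/(p\vee q)^2$. They also assume $\lambda_{\max}(V)<1/\eta$,
$r_\Sigma=O(r_\omega)$ and $np>c_1(q\vee\log n)/\eta^6$. Their conclusion is
the bound above with $6$ in place of $2$, with probability at least
\begin{equation}\label{eq:KPprob}
1-\delta_\omega-3/(p\vee q)^2-d\exp\{-c_2\eta^6np+q\},
\end{equation}
where $c_1,c_2,d$ are positive numerical constants. As $B_\omega>1$, this
follows from Theorem~\ref{thm:main} with $\delta_\Sigma=3/(p\vee q)^2$. The
three additional assumptions and the last term of \eqref{eq:KPprob} are not
needed.

\item For the size of $r_\Sigma$, \citet{KimPark} quote from \citet{Zhou}
only the first term in \eqref{eq:rate}. Assumption (A2) of \citet{Zhou}
includes the condition
\begin{equation}\label{eq:stable}
n\|U\|_F^2/\|U\|_2^2\ge4\log(p\vee q).
\end{equation}
Under this condition, \eqref{eq:rate} gives
$r_\Sigma\le16\,v\,p^{-1}\|U\|_F\sqrt{\log(p\vee q)/n}$, which is the quoted
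rate. For unrestricted $U$ the second term cannot be omitted:
Appendix~\ref{sec:example} shows that the original theorem would be false
if $r_\Sigma$ were read as the first term alone.
\end{itemize}

\section{Discussion}\label{sec:discus}

The error bound for matSPACE is a deterministic consequence of the two
entrywise bounds in \eqref{eq:events}. All the curvature comes from the
population matrix $V$, and the only other property of $\hS$ that we use is
positive semidefiniteness. Normality and separability enter only through
Lemma~\ref{lem:max}. Theorem~\ref{thm:main} therefore remains true when
$\hS$ in the last expression of \eqref{eq:loss} is replaced by any positive
semidefinite estimate of $V$ with a known entrywise rate.

Like the original, the theorem concerns the convex problem \eqref{eq:est}
with $\hat\omega$ given, and it does not cover the algorithm that alternates
between $\theta$ and $\omega$. The absorption step also relies on the factor
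$1+|S|$ in the tuning parameter. A bound for substantially smaller $\lambda$
would need a further argument.

\begin{thebibliography}{99}

\bibitem[Bickel and Levina(2008)]{BL}
Bickel, P.~J. and Levina, E. (2008).
Regularized estimation of large covariance matrices.
\emph{Annals of Statistics}, 36:199--227.

\bibitem[Bickel et~al.(2009)]{BRT}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009).
Simultaneous analysis of Lasso and Dantzig selector.
\emph{Annals of Statistics}, 37:1705--1732.

\bibitem[B\"uhlmann and van~de Geer(2011)]{BvdG}
B\"uhlmann, P. and van~de Geer, S. (2011).
\emph{Statistics for High-Dimensional Data}. Springer.

\bibitem[Erickson and Ryd\'en(2025)]{Erickson}
Erickson, S. and Ryd\'en, T. (2025).
Non-asymptotic estimation of sparse partial correlation via joint partial
regression. arXiv:2502.08414.

\bibitem[Khare et~al.(2015)]{Khare}
Khare, K., Oh, S.-Y., and Rajaratnam, B. (2015).
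A convex pseudolikelihood framework for high dimensional partial correlation
estimation with convergence guarantees.
\emph{Journal of the Royal Statistical Society, Series B}, 77:803--825.

\bibitem[Kim and Park(2026)]{KimPark}
Kim, H. and Park, S. (2026).
Matrix graphical model via joint estimation of partial correlations.
arXiv:2609.19718.

\bibitem[Laurent and Massart(2000)]{LM}
Laurent, B. and Massart, P. (2000).
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28:1302--1338.

\bibitem[Loh and Wainwright(2012)]{LW12}
Loh, P.-L. and Wainwright, M.~J. (2012).
High-dimensional regression with noisy and missing data: Provable guarantees
with nonconvexity. \emph{Annals of Statistics}, 40:1637--1664.

\bibitem[Loh and Wainwright(2015)]{LW15}
Loh, P.-L. and Wainwright, M.~J. (2015).
Regularized M-estimators with nonconvexity: Statistical and algorithmic
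theory for local optima.
\emph{Journal of Machine Learning Research}, 16:559--616.

\bibitem[Peng et~al.(2009)]{Peng}
Peng, J., Wang, P., Zhou, N., and Zhu, J. (2009).
Partial correlation estimation by joint sparse regression models.
\emph{Journal of the American Statistical Association}, 104:735--746.

\bibitem[Sun and Khare(2025)]{Sun}
Sun, H. and Khare, K. (2025).
High dimensional convergence rates for sparse precision estimators for
matrix-variate data. arXiv:2507.01741.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vdGB}
van~de Geer, S. and B\"uhlmann, P. (2009).
On the conditions used to prove oracle results for the Lasso.
\emph{Electronic Journal of Statistics}, 3:1360--1392.

\bibitem[Yin and Li(2012)]{YinLi}
Yin, J. and Li, H. (2012).
Model selection and estimation in the matrix normal graphical model.
\emph{Journal of Multivariate Analysis}, 107:119--140.

\bibitem[Zhou(2014)]{Zhou}
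Zhou, S. (2014).
Gemini: Graph estimation with matrix variate normal instances.
\emph{Annals of Statistics}, 42:532--562.

\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Materials}

Appendix~\ref{sec:pf_main} proves the theorem, and
Appendix~\ref{sec:pf_lemma} proves the rate \eqref{eq:rate}.
Appendix~\ref{sec:example} supports the second remark of
Section~\ref{sec:theory} and plays no part in either proof.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf_main}

\begin{proof}
Assume \eqref{eq:events}. Write $B=B_\omega$, $s=|S|$,
$f_{\max}=\max_jf_j$, $f_{\min}=\min_jf_j$,
$\hat\gamma_{jk}=\gamma_{jk}(\hat\omega)$,
$\gamma^*_{jk}=\gamma_{jk}(\omega^*)$ and $\Delta=\hat\theta-\theta^*$. We
use repeatedly that $|x^\top My|\le\|M\|_{\max}\|x\|_1\|y\|_1$.

Each ratio $\hat\omega_{jj}/\omega^*_{jj}$ is within
$\epsilon:=\min\{1/2,Br_\omega\}$ of $1$. So $\hat\gamma_{jk}/\gamma^*_{jk}$
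and its reciprocal are at most
$\sqrt{(1+\epsilon)/(1-\epsilon)}\le1/(1-\epsilon)\le1+2\epsilon$. Since
$\gamma^*_{jk}\le B$,
\begin{equation}\label{eq:gamma}
\hat\gamma_{jk}\le2B,\qquad
|\hat\gamma_{jk}-\gamma^*_{jk}|\le2B^2r_\omega .
\end{equation}
Put $b_j=b_j(\theta^*,\hat\omega)$ and
$d_j=b_j(\hat\theta,\hat\omega)-b_j
=-\sum_{k\ne j}\hat\gamma_{jk}\Delta_{jk}e_k$.
Each $\Delta_{jk}$ occurs in $d_j$ and in $d_k$, with the reciprocal weights
$\hat\gamma_{jk}$ and $\hat\gamma_{kj}$. By \eqref{eq:gamma} and
$x^2+x^{-2}\ge2$,
\begin{equation}\label{eq:d}
\sum_j\|d_j\|_1\le4B\|\Delta\|_1,\qquad
\sum_j\|d_j\|_2^2\ge2\|\Delta\|_2^2 .
\end{equation}
Expanding the squares in \eqref{eq:loss} gives
$L_n(\hat\theta;\hat\omega)-L_n(\theta^*;\hat\omega)=G+Q$, where
\[
G=\sum_jf_j\,d_j^\top\hS b_j,\qquad
Q=\frac12\sum_jf_j\,d_j^\top\hS d_j\ge0 .
\]

First, we bound the linear term $G$. The $j$-th coordinate of $d_j$ is zero,
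so $d_j^\top Vb_j^*=0$ by \eqref{eq:normal}. With \eqref{eq:gamma} and
$\|\theta^*\|_1\le s$, this gives
\begin{align*}
|d_j^\top\hS b_j|
&=\big|d_j^\top(\hS-V)b_j+d_j^\top V(b_j-b_j^*)\big|\\
&\le\big\{r_\Sigma(1+2Bs)+2B^2v\,r_\omega s\big\}\|d_j\|_1 .
\end{align*}
Summing over $j$ and using \eqref{eq:d} and \eqref{eq:lambda}, we get
\[
|G|\le8f_{\max}(1+s)\{B^2r_\Sigma+B^3v\,r_\omega\}\|\Delta\|_1
\le\tfrac14\lambda\|\Delta\|_1 .
\]

Second, the optimality of $\hat\theta$ gives
$G+Q\le\lambda(\|\theta^*\|_1-\|\theta^*+\Delta\|_1)$. Add
$\lambda\|\Delta\|_1$ to both sides, and apply
$|x|+|y|-|x+y|\le2\min\{|x|,|y|\}$ in each coordinate. The result is the
basic inequality
\begin{equation}\label{eq:basic}
Q+\tfrac34\lambda\|\Delta\|_1
\le2\lambda\sum_{(j,k)\in S}\min\{|\nu^*_{jk}|,|\Delta_{jk}|\}
\le2\lambda\min\{s,\sqrt s\,\|\Delta\|_2\}.
\end{equation}

Finally, we use \eqref{eq:basic} twice. As $Q\ge0$, its first bound gives
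$\|\Delta\|_1\le3s$. Writing $\hS=V+(\hS-V)$ in $Q$ and applying
\eqref{eq:d}, we obtain
\[
Q\ge\eta f_{\min}\|\Delta\|_2^2-8f_{\max}B^2r_\Sigma\|\Delta\|_1^2
\ge\eta f_{\min}\|\Delta\|_2^2-\tfrac34\lambda\|\Delta\|_1,
\]
because $24f_{\max}B^2r_\Sigma s\le\frac34\lambda$ by \eqref{eq:lambda}. The
second bound in \eqref{eq:basic} now gives
$\eta f_{\min}\|\Delta\|_2^2\le2\lambda\sqrt s\,\|\Delta\|_2$, which proves
the theorem.
\end{proof}

\section{Convergence rate of the covariance estimator}

\subsection{Concentration inequality}\label{sec:pf_lemma}

The next lemma is a form of the entrywise bound of \citet{Zhou}. Its proof
combines the Chernoff bound for weighted chi-square sums, as in \citet{LM},
with polarization, as in \citet{BL}.

\begin{lemma}\label{lem:max}
Under \eqref{eq:model} with $\operatorname{tr}(U)=p$, and with $\rho$ as in
\eqref{eq:rate},
\[
P\big(\|\hS-V\|_{\max}>v\rho\big)\le2/(p\vee q)^2 .
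\]
\end{lemma}

\begin{proof}
Fix $x\ne0$. Since $Y^{(h)}x\sim N_p(0,(x^\top Vx)U)$, the ratio
$x^\top\hS x/x^\top Vx$ has the law of $W=\sum_\ell a_\ell Z_\ell^2$. Here
the $Z_\ell$ are independent standard normal variables, and $a$ lists the
eigenvalues of $U/(np)$, each repeated $n$ times. Thus $\sum_\ell a_\ell=1$
and $\rho=\max\{3\|a\|_2\sqrt t,\,8\|a\|_\infty t\}$, where
$t=4\log(p\vee q)$. For $|u|\le1/4$,
\[
\log\mathbb{E}\,e^{u(Z_1^2-1)}=-u-\tfrac12\log(1-2u)
=\sum_{k\ge2}\frac{(2u)^k}{2k}\le\frac{u^2}{1-2|u|}\le2u^2 .
\]
Take $\tau=2t/\rho$, so that $\tau\|a\|_\infty\le1/4$ and
$2\tau^2\|a\|_2^2\le t$. Markov's inequality for $e^{\pm\tau(W-1)}$ gives
\[
P(|W-1|>\rho)\le2\exp\{2\tau^2\|a\|_2^2-\tau\rho\}\le2e^{-t}
=2/(p\vee q)^4 .
\]
Let $E=\hS-V$. By a union bound, with probability at least
$1-2/(p\vee q)^2$ we have $|x^\top Ex|\le\rho\,x^\top Vx$ for the $q^2$
vectors $e_j$ and $x_\pm=e_j\pm e_k$, $j>k$. Then $|E_{jj}|\le v\rho$, and
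\[
4|E_{jk}|=|x_+^\top Ex_+-x_-^\top Ex_-|
\le2\rho(V_{jj}+V_{kk})\le4v\rho . \qedhere
\]
\end{proof}

\subsection{An example with strongly dependent rows}\label{sec:example}

Let $n=1$, $q=2$, $V=I_2$, $U=(I_p+\mathbf{1}\mathbf{1}^\top)/2$,
$f_1=f_2=1$ and $\hat\omega=\omega^*$. For large $p$, the assumptions of
\citet{KimPark} hold with $\eta=1/2$, $B_\omega=2$ and $\delta_\omega=0$,
while \eqref{eq:stable} fails. Suppose that $r_\Sigma=r_\omega$ is a fixed
multiple of the first term in \eqref{eq:rate}, and that $\lambda$ is any
fixed multiple of their threshold. Since $\|U\|_F\le p$, we have
$\lambda=O(\sqrt{\log p})$. As $S$ is empty, the error bound with
probability \eqref{eq:KPprob} would mean $P(\hat\theta\ne0)=O(p^{-2})$.

The derivative of the loss at $\theta=0$ is $-2\hS_{12}$, so
$\hat\theta\ne0$ whenever $2\hS_{12}>\lambda$. The largest eigenvalue of $U$
is $(p+1)/2$. Diagonalizing $U$ therefore gives $2\hS_{12}=(1+1/p)ZZ'+R$,
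where $Z,Z',R$ are independent, $Z$ and $Z'$ are standard normal, and $R$ is
symmetric about zero. Hence, for a numerical constant $c>0$,
\[
P(\hat\theta\ne0)\ge\tfrac12P(Z>\sqrt\lambda)^2\ge c\,e^{-2\lambda}
=p^{-o(1)},
\]
which is not $O(p^{-2})$.

\end{document}
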